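# Kinetics-independent perfect adaptation in stable stochastic reaction networks: a structural characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In deterministic reaction networks, the instances of robust perfect adaptation (RPA) that hold for arbitrary kinetics are described by buffering structures. Hirono, Gupta and Khammash asked whether stochastic networks admit a comparable description. We give one for the chemical master equation. Propensities are arbitrary functions of the reactant copy numbers, any set of them may be disturbed, and conserved quantities are held fixed. We assume that the rate equation has a stable positive steady state for some kinetics, and that the stationary distributions concentrate near it at large volume, robustly under small changes of the propensities. The mean copy number of a species then adapts if and only if its whole distribution does. This happens exactly when each disturbed reaction either is not upstream of the species or empties an unobserved queue in a tree of queues with Poisson input. A combination of mean fluxes adapts if and only if a linear integrator ties it to fluxes protected in one of these two ways. These conditions are sufficient at every volume without the concentration assumption. When they fail, local stability alone gives kinetics for which adaptation fails near the steady state.

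## I. Introduction

### A. Context and motivation

A quantity shows robust perfect adaptation when its long-run value is unaffected by a sustained disturbance, with no tuning of parameters. Rate laws inside cells are rarely known, so it is natural to ask which instances of RPA follow from the list of reactions alone.

For rate equations this is understood. Okada and Mochizuki [1] showed that certain subnetworks, called buffering structures, confine the response to a perturbation. Brehm and Fiedler [2] proved that influence between reactions is transitive. Hirono, Gupta and Khammash [3] showed that buffering structures account for every kinetics-independent RPA property, and they constructed the associated integrators. Kuhrs, Telek and Vassena [4] have since identified these structures with the canonical form of a layered mixed matrix.

At low copy numbers the appropriate model is a Markov chain, and Ref. [3] leaves this case open. The deterministic argument does not carry over, because the mean of a nonlinear propensity depends on the whole distribution of its reactants. A disturbance can therefore leave a buffering structure through the fluctuations.

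Parts of the stochastic picture are known.

- Antithetic feedback makes a stationary mean adapt [5]. It is also necessary when a single output must resist disturbances of essentially the whole network and the sensing and set-point reactions have prescribed kinetics [6,7].
- Small-noise expansions show that a variable can adapt deterministically while its variance and mean still respond [8].
- Linear invariants of perturbed finite Markov chains have been described at the level of individual states [9].
- In the opposite direction, Burke's theorem [10] implies that an irreversible linear pathway passes a Poisson stream unchanged. Levine and Hwa [11] developed the consequences of this queueing structure for metabolism.

To our knowledge, no earlier result decides kinetics-independent stochastic RPA for a general network and a general set of disturbed reactions.

### B. Main results and structure of the paper

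Theorem 1 decides this question for marginal distributions, mean copy numbers and linear combinations of mean fluxes. It assumes local stability and concentration at large volume (Assumptions 1 and 2). Exactly three mechanisms occur:

1. The disturbed reaction is not upstream of what is observed.
2. The disturbed reaction is concealed by Burke's theorem.
3. Stoichiometric balance expresses the observed flux through fluxes protected by the first two mechanisms.

In particular, feedback never protects a mean copy number independently of the kinetics. What an integrator regulates is a mean flux. Theorem 2 gives a form of necessity that needs only local stability.

The three mechanisms are classical, and the contribution is the proof that there are no others. We first show that a reaction whose kinetics cannot be detected downstream must satisfy an exact fluctuation–response relation. Continuing this relation algebraically in the Jacobian gives an identity for pairs of species. Because molecules are counted in integers, that identity becomes a sum of nonnegative terms, and their vanishing describes a tree of queues.

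Section II fixes the setting. Section III states the characterization and gives consequences and examples. Section IV proves sufficiency. Section V introduces a diffusion limit, and Sec. VI uses it to prove necessity. The appendices contain the limit theorem and a criterion for concentration.

## II. Stochastic reaction systems and robust perfect adaptation

### A. Stochastic reaction systems

A network has a finite set $V$ of species and a finite set $E$ of reactions. Reaction $A$ has a reactant vector $s_A\in\mathbb Z_{\ge0}^V$ and changes the state by an integer vector $\zeta_A\ge -s_A$. Its set of reactants is $V_A=\operatorname{supp}s_A$, and it is a *source* if $V_A=\emptyset$. It *consumes* species $k$ if $\zeta_{Ak}<0$ and *produces* $k$ if $\zeta_{Ak}>0$. A consumed species is always a reactant. The vectors $\zeta_A$ are the columns of the stoichiometric matrix $S$, and they generate a lattice $\Lambda$.

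A *kinetics* is a family of propensities $a_A:\mathbb Z_{\ge0}^V\to[0,\infty)$ such that $a_A(x)$ depends only on $x_{V_A}$ and is positive exactly when $x\ge s_A$. The copy numbers $X$ form a Markov chain with generator
$$Lf(x)=\sum_A a_A(x)\Delta_Af(x),\qquad \Delta_Af(x)=f(x+\zeta_A)-f(x).$$
The communicating classes do not depend on the kinetics.

A kinetics is *stable* on a closed communicating class if the chain is positive recurrent there and $X$ and all $a_A(X)$ have finite stationary means. The mean fluxes $\bar a_A=\mathbb E\,a_A(X)$ then satisfy
$$S\bar a=0. \tag{1}$$
To see this, apply stationarity to $\min(x_k,n)$ and let $n\to\infty$.

### B. Robust perfect adaptation

We consider three kinds of stationary *output*: the joint law of $X_U$ for a set $U\subset V$, a mean $\mathbb EX_i$, and a flux combination $\beta\cdot\bar a$ with $\beta\in\mathbb R^E$.

**Definition 1 (Kinetics-independent RPA).** An output *adapts* to $D\subset E$ if it takes the same value for any two kinetics that are stable on the same closed class and differ only in reactions of $D$.

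The following form of the stability assumption of Ref. [3] is in force throughout.

**Assumption 1 (Local stability).** No row of $S$ vanishes. There are rate functions $r_A$, depending only on the reactants and of class $C^2$ near a point $\bar x>0$, such that $v=r(\bar x)>0$ and $Sv=0$. With $R^0=\nabla r(\bar x)$, all eigenvalues of $SR^0$ on $\operatorname{im}S$ have negative real part.

In particular, every species has a producer and a consumer. We fix an inner product for which $\langle z,SR^0z\rangle\le-c_0|z|^2$ on $\operatorname{im}S$, with $c_0>0$.

For volumes $\Omega\to\infty$, fix integer points $x_\Omega=\Omega\bar x+O(1)$. Fix also *reference kinetics* $a^\Omega$ with $a^\Omega_A(x)=\Omega r_A(x/\Omega)+O(1)$ uniformly for $x/\Omega$ near $\bar x$.

**Assumption 2 (Concentration).** These data can be chosen, together with closed classes $\mathcal C_\Omega\subset x_\Omega+\Lambda$, so that the following holds. For every $\delta>0$ there is $\eta>0$ such that any sequence of kinetics with $\sup|a-a^\Omega|\le\eta\Omega$ is eventually stable on $\mathcal C_\Omega$ and satisfies
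$$\mathbb E\Big[\Omega+|X|+\sum_Aa_A(X)\,;\ |X-x_\Omega|>\delta\Omega\Big]=O(1). \tag{2}$$

Appendix B derives this from a Lyapunov function for the rate equation. It holds, for example, if the compatibility class is bounded and $\bar x$ attracts all of it under mass-action kinetics.

To treat networks for which only local stability is known, put $\mathbb B(\delta)=\{x\in x_\Omega+\Lambda:|x-x_\Omega|\le\delta\Omega\}$.

**Definition 2 (Operating regime).** An *operating regime* of radius $\delta$ for a sequence of kinetics is a sequence of distributions on the nonnegative points of $x_\Omega+\Lambda$ that satisfies (2), and satisfies $\mathbb E\,Lf(X)=0$ for all $f$ supported in $\mathbb B(2\delta)$.

Stationary distributions satisfying (2) form an operating regime. Appendix A constructs operating regimes from local stability alone, by confining the chain near the steady state.

## III. Characterization of stochastic RPA properties

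### A. Relay sets and hidden reactions

Draw an arrow from species $k$ to species $l$ if some reaction with reactant $k$ changes $l$. For $U\subset V$, let $U^\uparrow$ consist of $U$ and all species from which a path leads to $U$. Call $U$ *autonomous* if $U^\uparrow=U$. In that case $X_U$ is itself a Markov chain.

Species with proportional rows of $S$ form a *pool*, and $[k]$ denotes the pool of $k$. An autonomous set is a union of pools, because a consumer of one member of a pool changes all of its members.

Fix $U$. A reaction is *active* if it changes a species of $U^\uparrow$. The *exits* of a pool $P\subset U^\uparrow$ are the active reactions with a reactant in $P$.

**Definition 3 (Relay set).** An autonomous set $T\subset U^\uparrow$ is a *relay set for $U$* if its pools satisfy the following conditions.

- **(R1)** The exits of each pool $P$ have all their reactants in $P$, consume every species of $P$, and have the same effect on $U^\uparrow$.
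- **(R2)** Every other reaction that changes $P$ adds to $P$ exactly what an exit removes, and produces no species of $U^\uparrow\setminus P$.
- **(R3)** The arrows between distinct pools of $T$ form no directed cycle.

Thus a relay set is a forest of queues, fed by sources, whose streams may merge but do not split until they leave it. A union of relay sets is a relay set, so there is a largest one, $T(U)$, which may be empty.

**Definition 4 (Hidden and anchored reactions).** A reaction is *hidden from $U$* if it is inactive, or if it is an exit of a pool of $T(U)$ disjoint from $U$. Let $H(U)$ be the set of these reactions. For $D\subset E$, the set of *anchored* reactions is
$$\mathcal A(D)=\{C\in E\setminus D:\ D\subset H(V_C)\}.$$

Every source outside $D$ is anchored.

**Lemma 1.** Let $U'\subset U^\uparrow$ and $B\in H(U)$. Then $B\in H(U')$, unless $B$ is an exit of a pool of $T(U)$ that meets $U'$.

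*Proof.* The set $T(U)\cap U'^\uparrow$ is a relay set for $U'$, with the same exits. If $B$ is active for $U'$, it is active for $U$. It is then an exit of a pool of $T(U)$, and this pool lies in $U'^\uparrow$. ∎

### B. The characterization

**Theorem 1.** Under Assumption 1, each condition below is sufficient for the corresponding output to adapt to $D$. Under Assumptions 1 and 2, it is also necessary.

| | Output | Condition |
|---|---|---|
| (i) | law of $X_U$ | $D\subset H(U)$ |
| (ii) | $\mathbb EX_i$ | $D\subset H(\{i\})$ |
| (iii) | $\beta\cdot\bar a$ | $\beta=S^\top q+\gamma$ for some $q\in\mathbb R^V$ and some $\gamma$ supported in $\mathcal A(D)$ |

Necessity follows at once from Assumption 2 and the next statement.

**Theorem 2.** Let Assumption 1 hold, and suppose that the condition for an output fails. For every sufficiently small $\delta>0$ and every $\eta>0$, there are two sequences of kinetics with these properties for large $\Omega$:

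- They lie within $\eta\Omega$ of $a^\Omega$ and differ only in one reaction of $D$.
- Both have operating regimes of radius $\delta$.
- In any two such regimes the outputs differ by at least $c$ in total variation in case (i), and by at least $c\sqrt\Omega$ in cases (ii) and (iii), for some $c>0$.

The conditions can be checked in polynomial time. A pool $P$ lies in $T(U)$ exactly when $P^\uparrow$ satisfies (R1)–(R3). Condition (iii) says that $\beta$ annihilates every vector of $\ker S$ that vanishes on $\mathcal A(D)$. The stochastic counterpart of the labeled buffering structure of Ref. [3] therefore consists of the species $i$ with $D\not\subset H(\{i\})$ and the reactions in the supports of these kernel vectors.

The kinetics constructed for Theorem 2 need not be monotone. On a finite class, however, the outputs are rational functions of finitely many propensity values. Failure for one pair of kinetics then implies failure for generic pairs, including generic increasing ones.

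### C. Consequences for integral feedback

**Corollary 1.** Let Assumptions 1 and 2 hold.

(a) The mean $\mathbb EX_i$ adapts to $D$ if and only if the law of $X_i$ does.

(b) If $B$ changes a species of $\{i\}^\uparrow$ and $i\in V_B^\uparrow$, then $\mathbb EX_i$ does not adapt to $\{B\}$.

(c) In a network without sources, $\mathbb EX_i$ adapts to $\{B\}$ if and only if $B$ changes no species of $\{i\}^\uparrow$.

*Proof.* Part (a) is immediate. In (b), if $B$ were an exit of a pool $P\subset T(\{i\})$ with $i\notin P$, then $P$ and $[i]$ would lie on a cycle, contrary to (R3). For (c), a nonempty relay set has a pool with no predecessor, and only a source can produce that pool. ∎

In case (iii), the variable $q\cdot X$ is an integrator, since
$$L(q\cdot x)=\beta\cdot a(x)-\gamma\cdot a(x).$$
Its set-point $\gamma\cdot\bar a$ is unaffected by $D$. So one linear integrator handles all the disturbances at once. For a catalytic sensor it must be antithetic, as found in Refs. [6,7] for maximal robustness.

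**Corollary 2.** Let $C\notin\mathcal A(D)$ be a reaction that consumes nothing, and suppose that condition (iii) holds for the output $\bar a_C$. Then $q$ has entries of both signs.

*Proof.* Since $q\cdot\zeta_C=1$, we have $q_k>0$ for some $k$ produced by $C$. Suppose $q\ge0$. Let $q'$ be the restriction of $q$ to the set $K$ consisting of $k$ and all species reachable from it.

Then $q'\cdot\zeta_C>0$, so $Sv=0$ gives a reaction $A$ with $q'\cdot\zeta_A<0$. This reaction has a reactant in $K$, and hence changes only species of $K$. Thus $q\cdot\zeta_A<0$, which forces $A\in\mathcal A(D)$.

For the observed set $V_A$, the reaction $C$ is active. Since it consumes nothing, it is not an exit of a pool of $T(V_A)$. Hence $C\notin D$ and $V_C\cap T(V_A)=\emptyset$. Lemma 1 now gives $C\in\mathcal A(D)$, a contradiction. ∎

### D. Examples

We have not checked Assumption 2 for the open networks below. Negative statements are meant in the sense of Theorem 2.

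**1. A short pathway.** In $\emptyset\to X\to Y\to\emptyset$, the law of $Y$ adapts to the reaction $X\to Y$. Now replace the source by $\emptyset\to2X$, or add $X\rightleftharpoons X'$. Deterministic adaptation persists. However, (R2) or (R1) fails, and even $\mathbb EY$ no longer adapts.

**2. Bacterial chemotaxis.** The model in Ref. [3] has reactions $X^\star\rightleftharpoons X$, $\emptyset\to X$, $\emptyset\to X^\star$ and $X^\star\to\emptyset$. The ligand disturbs $X^\star\to X$, and deterministically $X^\star$ adapts for all kinetics. Here $T(\{X^\star\})=\emptyset$, so $\mathbb EX^\star$ does not adapt. The mean flux of $X^\star\to\emptyset$ does, with integrator $-(X+X^\star)$. Adaptation of $\mathbb EX^\star$ is recovered when that propensity is linear.

**3. Ethanol production by yeast.** We use the reaction list of Appendix G of Ref. [3] and, like that work, take local stability as given. Deterministically, the ethanol flux (reaction 27) is insensitive to hexokinase (1), phosphoglycerate kinase (8, 9), phosphoglycerate mutase (10, 11) and pyruvate kinase (14).

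Only the first of these four properties survives. Glucose forms a relay set, so reaction 1 is hidden from acetaldehyde. The reactants of the other enzymes lie downstream of glucose 6-phosphate, which violates (R1). For those disturbances, reactions 27 and 28 are not anchored, and $\zeta_{27}+\zeta_{28}=0$.

## IV. Sufficiency of the conditions

We use Burke's theorem in the following form [10]. In a stationary birth–death process with constant birth rate $\kappa$ and arbitrary death rates, the deaths during $[0,t]$ form a Poisson process of rate $\kappa$ that is independent of the state at time $t$.

*Proof of sufficiency in Theorem 1.* Take a stable kinetics. The chain $X_{U^\uparrow}$ is irreducible and positive recurrent on the projection of the class. Its generator involves only active reactions.

Suppose $T(U)\neq\emptyset$, and choose a pool $P\subset T(U)$ with no predecessor. Its producers are sources that change nothing else in $U^\uparrow$. So $X_P$ is a birth–death chain with a constant birth rate $\kappa>0$ and a stationary law $\pi_P$. The remaining coordinates $Y$ jump by a fixed vector at each death. Their other transition rates do not involve $X_P$.

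Choose a state $(n_0,y_0)$ of the projected class with $n_0$ minimal. Because of the births, the law $\pi_P\otimes\delta_{y_0}$ is supported in that class. Start the chain from this law.

By Burke's theorem, the law at time $t$ is $\pi_P\otimes\pi'_t$. Here $\pi'_t$ is the law of the reduced network in which $P$ and its producers are deleted and its exits are replaced by one source of rate $\kappa$. Letting $t\to\infty$ shows that the stationary law is $\pi_P\otimes\pi'$. The class is therefore a product, and $\pi'$ is the stationary law of the reduced chain on the second factor.

The remaining pools of $T(U)$ still satisfy (R1)–(R3), so we can repeat the argument. We obtain
$$\text{law of }X_{U^\uparrow}=\Big(\bigotimes_{P\subset T(U)}\pi_P\Big)\otimes\pi_{\rm rest},$$
where the propensities of the exits of $P$ enter only the factor $\pi_P$. This proves (i), and (ii) follows.

By (i), $\bar a_C$ adapts for every $C\in\mathcal A(D)$. In case (iii), Eq. (1) gives $\beta\cdot\bar a=\gamma\cdot\bar a$, which therefore adapts. ∎

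## V. Response at the scale of fluctuations

Call a reaction $A$ *primitive* if the restriction of every $\zeta_C$ to $V_A$ is an integer multiple of the restriction of $\zeta_A$.

If $A$ is not primitive, the group $\Lambda|_{V_A}/\mathbb Z\,\zeta_A|_{V_A}$ has a nontrivial character. We can therefore fix $\theta\in\mathbb R^{V_A}$ such that $e^{\mathrm i\theta\cdot\zeta_A}=1$, while $e^{\mathrm i\theta\cdot x}$ is not constant on $\Lambda$. This phase can modulate the propensity of $A$, although $A$ never changes it.

Put $z=(x-x_\Omega)/\sqrt\Omega$, and let $Z$ be the corresponding random variable. Choose the following data:

- a matrix $R$ near $R^0$, with $R_{Ak}=0$ for $k\notin V_A$;
- smooth functions $\varphi_A(z_{V_A})$, bounded together with their derivatives;
- a small $\varepsilon\ge0$ and, if $\varepsilon>0$, a nonprimitive reaction $A_0$ with its vector $\theta$.

The *test kinetics* is defined by
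$$a_A(x)=a^\Omega_A(x)+\sqrt\Omega\,\big((R-R^0)z+\varphi(z)\big)_A+\varepsilon\Omega\,\mathbf 1_{A=A_0}\cos\big(\theta\cdot(x-x_\Omega)\big) \tag{3}$$
if $x$ agrees on $V_A$ with a point of $\mathbb B(4\delta)$, and by $a_A=a_A^\Omega$ otherwise. For small $\delta,\varepsilon,|R-R^0|$ and large $\Omega$, this is a kinetics. Its distance from $a^\Omega$ is $O((|R-R^0|+\varepsilon)\Omega+\sqrt\Omega)$.

Let $\nu_\varphi$ be the stationary law of the diffusion on $\operatorname{im}S$ with generator
$$\mathcal Lf=(Jz+S\varphi(z))\cdot\nabla f+\tfrac12\operatorname{tr}(Q\nabla^2f),$$
where
$$J=SR|_{\operatorname{im}S},\qquad Q=Q^0+\tau\varepsilon^2\zeta_{A_0}\zeta_{A_0}^\top,\qquad Q^0=\sum_Av_A\zeta_A\zeta_A^\top. \tag{4}$$
The constant $\tau>0$ depends only on $\theta$ and $v$, and is identified in Appendix A.

The noise is nondegenerate, and the drift is a bounded perturbation of a stable linear one. So $\nu_\varphi$ exists, is unique, and has second moments bounded in terms of $\sup|\varphi|$. By Echeverría's theorem [12, Theorem 4.9.17], it is the only probability measure with $\nu(\mathcal Lf)=0$ for all $f\in C_c^\infty$. Consequently, $\nu_\varphi$ is continuous under bounded, locally uniform convergence of $\varphi$.

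**Lemma 2.** If $\delta$, $\varepsilon$ and $|R-R^0|$ are small enough, then for every $\varphi$ the test kinetics has an operating regime of radius $\delta$. In every such regime,
$$Z\Rightarrow\nu_\varphi,\qquad \mathbb EZ\to\nu_\varphi(z),\qquad \frac{\bar a-\Omega v}{\sqrt\Omega}\to\nu_\varphi(Rz+\varphi).$$

The proof is in Appendix A.

Call an output *insensitive to $B$* if its limit in Lemma 2 does not depend on $\varphi_B$. This is required for all values of the other components of $\varphi$, all $R$ in some neighborhood of $R^0$, all $A_0$ and all sufficiently small $\varepsilon$.

To prove Theorem 2, it now suffices to show that insensitivity to every $B\in D$ implies the condition of Theorem 1.

## VI. Necessity of the conditions

The main step is a converse to Burke's theorem.

**Proposition 1.** Let $B$ be a reaction that is not a source. Suppose that, for all $R$ near $R^0$ and all $Q$ in (4) with $\varepsilon$ small, the law of $z_U$ under $\nu_\varphi$ is the same for every $\varphi$ whose components other than $\varphi_B$ vanish. Then $B\in H(U)$.

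We may assume that $B$ is active. Fix $j\in V_B$ and put $T=\{j\}^\uparrow$. We must show that $T$ is a relay set for $U$ and that $[j]\cap U=\emptyset$.

The coordinates in $U^\uparrow$ form a diffusion by themselves. In Secs. VI A–C we therefore discard inactive reactions and project all vectors to $U^\uparrow$. We write $e_k$ for the coordinate covectors, and regard $Q$ and the covariance $\Sigma$ of the Gaussian law $\nu_0$ as bilinear forms on covectors. They satisfy the Lyapunov equation
$$\Sigma(\xi J,\xi')+\Sigma(\xi,\xi'J)=-Q(\xi,\xi'). \tag{5}$$
A constant $\varphi_B$ translates $\nu_0$ along $w=J^{-1}\zeta_B$. Hence
$$w_i=0\qquad(i\in U). \tag{6}$$

### A. A fluctuation–response relation

**Lemma 3.** We have $\zeta_{Bj}\ne0$, and with $\kappa=-Q_{jj}/(2\zeta_{Bj})$,
$$\Sigma(\xi J,e_j)=\kappa\,\xi(\zeta_B)\qquad\text{for all covectors }\xi. \tag{7}$$
This holds for every $R$ with the prescribed zero pattern for which (5) has a unique solution $\Sigma$.

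*Proof.* First let $R$ be near $R^0$. Fix $u\in\operatorname{span}\{e_i:i\in U\}$, put $\sigma=Q_{jj}>0$, and define
$$h(t)=ue^{Jt}\zeta_B,\quad y(t)=\Sigma(ue^{Jt},e_j),\quad G(t)=e_je^{Jt}\zeta_B,\quad \varrho(t)=\Sigma(e_je^{Jt},e_j).$$

*Step 1: the second-order response.* For a complex covector $\xi$, let $F_\xi=\exp(\xi z-\frac12\Sigma(\xi,\xi))$. If $\mathcal P_t$ is the unperturbed semigroup, then
$$\nu_0(F_\xi)=1,\qquad \mathcal P_tF_\xi=F_{\xi e^{Jt}},\qquad F_\xi F_{\xi'}=e^{\Sigma(\xi,\xi')}F_{\xi+\xi'}.$$

Take $\varphi_B=s\phi(z_j)$, where $\phi$ is a real trigonometric polynomial, and call the stationary law $\nu^s$. Let $f$ be an absolutely convergent superposition of functions $F_\xi$, with $\xi$ imaginary and bounded. The function $g=\int_0^\infty(\mathcal P_tf-\nu_0(f))\,dt$ has bounded derivatives. Stationarity applied to $g$ gives
$$\nu^s(f)=\nu_0(f)+s\,\nu^s(\mathcal T_\phi f),\qquad \mathcal T_\phi f=\phi\;\zeta_B\cdot\nabla g.$$
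The function $\mathcal T_\phi f$ is again such a superposition, so this formula can be iterated. For $f=F_{Nu}$ with $N$ imaginary, the hypothesis then gives $\nu_0(\mathcal T_\phi^2f)=0$.

Polarize this identity in $\phi$ and insert $F_{\theta_1e_j}$ and $F_{\theta_2e_j}$. We get $I(\theta_1,\theta_2)+I(\theta_2,\theta_1)=0$, where
$$I(\theta_1,\theta_2)=\int_0^\infty\!\!\int_0^\infty Nh(t)\,[Nh(t+s)+\theta_1G(s)]\,e^{N\theta_1y(t)+N\theta_2y(t+s)+\theta_1\theta_2\varrho(s)}\,ds\,dt.$$
These integrals are entire in $(N,\theta_1,\theta_2)$. The identity therefore extends from imaginary values to all complex values.

*Step 2: high frequencies.* Take real $N,\alpha$ and $\omega>0$, and put
$$\theta_1=\mathrm iN\omega+\mathrm i\alpha/N,\qquad\theta_2=-\mathrm iN\omega.$$
Equation (5) gives $\varrho'(0)=-\sigma/2$. Also $\varrho(s)<\varrho(0)$ for $s>0$, because the noise is nondegenerate, and $\varrho(s)\to0$ as $s\to\infty$. Thus $\varrho(s)-\varrho(0)\le-c\min(s,1)$ for some $c>0$.

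Multiply the identity by $e^{-\theta_1\theta_2\varrho(0)}$, rescale $s$ by $N^{-2}$, and let $N\to\infty$. By dominated convergence, the two terms tend to
$$\int_0^\infty h\,e^{\mathrm i\alpha y}\,\frac{h\pm\mathrm i\omega\zeta_{Bj}}{\sigma\omega^2/2\pm\mathrm i\omega y'}\,dt.$$
Adding them gives
$$\int_0^\infty\frac{M(t)\,e^{\mathrm i\alpha y(t)}}{\sigma^2\omega^2/4+y'(t)^2}\,dt=0,\qquad M=h\,(\sigma h+2\zeta_{Bj}y').$$
Expanding in $\alpha$ and $\omega^{-2}$ shows that $\int My^n(y')^{2m}dt=0$ for all $n,m\ge0$. Hence the image of the signed measure $M\,dt$ under the bounded map $t\mapsto(y,y'^2)$ is zero.

*Step 3: $M$ vanishes.* If $y\equiv0$, then $\int\sigma h^2dt=0$, so $M\equiv0$.

Otherwise, we claim that the map is injective outside a countable set. The zeros of $y'$ are countable. Near a pair $t\ne t'$ with the same image and $y'(t)\ne0$, the equation $y(t')=y(t)$ defines an analytic branch $t'=b(t)$, and $b'=\pm1$ at that pair. If there were uncountably many such pairs, some branch would satisfy $b(t)=\pm t+\text{const}$ identically. Then $y$ would be periodic or symmetric about a point. Neither is possible for a nonzero exponential polynomial whose exponents have negative real part.

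So $M\,dt$ is carried by a set on which the map is injective, and $M\equiv0$. By analyticity, for each $u$,
$$h\equiv0\qquad\text{or}\qquad\sigma h+2\zeta_{Bj}y'\equiv0. \tag{8}$$

*Step 4: observability.* We claim that for generic $R$ the covectors $ue^{Jt}$ span the dual space. This is an instance of structural observability [13], and we include a proof.

If they do not span, $J$ has a complex eigenvector $p$, with eigenvalue $\lambda\ne0$, whose set $K$ of vanishing coordinates satisfies $U\subset K\ne U^\uparrow$. Consider the $n$ pairs $(A,k)$ with $k\in V_A\setminus K$, and put $d_{Ak}=R_{Ak}p_k/\lambda$. Then
$$p=\sum d_{Ak}\zeta_A,\qquad R_{Ak}=\lambda d_{Ak}/p_k.$$
So these $n$ entries of $R$ are determined by $\lambda$ and the projective class of $d$. Since $K$ is not autonomous, the condition $p_K=0$ is a nontrivial linear constraint on $d$. The $n$ entries therefore lie in a constructible set of dimension at most $n-1$. This proves the claim.

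For generic $R$, the two alternatives in (8) define subspaces that cover the space of covectors $u$. The first is proper, because $\zeta_B\ne0$. So the second is the whole space, and
$$\sigma\xi(\zeta_B)+2\zeta_{Bj}\Sigma(\xi J,e_j)=0\qquad\text{for all }\xi.$$
This forces $\zeta_{Bj}\ne0$ and gives (7). Since $\Sigma$ is rational in $R$, the identity extends as stated. ∎

Taking $\xi=e_jJ^{-1}$ gives $\kappa w_j=\Sigma(e_j,e_j)>0$ for $R$ near $R^0$. Together with (6), this yields
$$w_j\ne0,\qquad [j]\cap U=\emptyset. \tag{9}$$

### B. An identity for pairs of species

Let $\mathcal E_k$ be the span of the vectors $\zeta_A$ of the exits of $[k]$. Put $\mathcal E_k^1=\{\zeta\in\mathcal E_k:\zeta_k=1\}$, which is a nonempty affine space. For $\zeta\in\mathcal E_k$, the rank-one map $\zeta e_k$ belongs to the linear space of possible Jacobians $SR$.

**Lemma 4.** Let $k\in T$, $l\in U^\uparrow$, $\zeta\in\mathcal E^1_k$ and $\zeta'\in\mathcal E^1_l$. If $\zeta_l\zeta'_k\ne1$, then
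$$2Q_{kl}=\zeta_lQ_{kk}+\zeta'_kQ_{ll}. \tag{10}$$

Equation (10) has the form of the skew-symmetry condition for product-form Brownian networks [14]. Here it is forced by the adaptation of a single marginal.

*Proof.* The map $J_*=\zeta e_k-\zeta'e_l$ has two simple nonzero eigenvalues, $\pm(1-\zeta_l\zeta'_k)^{1/2}$. Its other eigenvalues are zero. For $J$ near $J_*$, let $\lambda,\lambda'$ continue the nonzero eigenvalues. Choose right eigenvectors $p,p'$ and dual left eigenvectors $\ell,\ell'$ continuously in $J$.

The map $\lambda+J$ is invertible on the covectors annihilating $p'$. So we can write $e_j=p'_j\ell'+\xi(\lambda+J)$, with $\xi$ continuous in $J$. On the dense set where (5) is uniquely solvable, (5) and (7) give
$$\frac{\kappa\,\ell(\zeta_B)}{\lambda}=\Sigma(\ell,e_j)=-\frac{p'_j\,Q(\ell,\ell')}{\lambda+\lambda'}-Q(\ell,\xi).$$
Multiply by $\lambda+\lambda'$ and use continuity, and then exchange the two eigenvalues. We find
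$$p'_j\,Q(\ell,\ell')=p_j\,Q(\ell,\ell')=0\qquad\text{whenever }\lambda+\lambda'=0. \tag{11}$$

Take a shortest path $k_0,\dots,k_n=j$ from $\operatorname{supp}\zeta\cup\operatorname{supp}\zeta'$ to $j$. It exists because $k\in T$. Let $A_m$ be a reaction that has reactant $k_{m-1}$ and changes $k_m$, and put
$$J=\zeta e_k-t\,\zeta'e_l+s\sum_{m=1}^n\zeta_{A_m}e_{k_{m-1}}.$$
At $s=0$ we have $\lambda+\lambda'=1-t$. By the implicit function theorem, there is $t=t(s)$ with $t(0)=1$ for which $\lambda+\lambda'=0$.

Because the path is shortest, the eigenvalue equation at $k_m$, for $m\ge1$, reads
$$\lambda p_{k_m}=s\sum_{m'\ge m}\zeta_{A_{m'},k_m}\,p_{k_{m'-1}}.$$
For $s\ne0$, descending induction shows that $p_j=0$ implies $p_{k_0}=0$. The same holds for $p'$.

For small $s$, the span of $p$ and $p'$ is close to that of $\zeta$ and $\zeta'$, on which $e_{k_0}$ is not zero. So $p_j$ and $p'_j$ do not both vanish, and (11) gives $Q(\ell,\ell')=0$. Letting $s\to0$ gives the same equation at $J_*$.

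At $J_*$, the product $\ell(z)\ell'(z)$ is, up to a factor, the only quadratic form in $(z_k,z_l)$ conserved by $\dot z=J_*z$. Direct differentiation shows that $\zeta_lz_k^2-2z_kz_l+\zeta_k'z_l^2$ is conserved. Hence $Q(\ell,\ell')=0$ is Eq. (10). ∎

### C. Proof of Proposition 1

Throughout this subsection, $k$ is an arbitrary species of $T$.

*Step 1: the exits of $[k]$ are parallel.* Fix $l$ and $\zeta'\in\mathcal E_l^1$. By Lemma 4, the affine function $\zeta\mapsto\zeta_l$ takes at most two values on $\mathcal E_k^1$, so it is constant. Since $l$ is arbitrary, $\mathcal E^1_k$ is a single point $\zeta^k$ and $\mathcal E_k$ is a line. Write $c_{kl}=\zeta^k_l$.

In the same way, $\zeta'_k$ has a constant value $c_{lk}$ on $\mathcal E_l^1$, whether or not $l\in T$.

*Step 2: some $l$ has $c_{kl}\ne0$ and $c_{kl}c_{lk}\ne1$.* Suppose instead that $c_{kl}c_{lk}=1$ for every $l$ in $K=\operatorname{supp}\zeta^k$. We claim that $\mathcal E_l=\mathcal E_k$ for these $l$.

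This is clear if $l\in[k]$. Otherwise $\xi=e_l-c_{kl}e_k$ is a nonzero covector that vanishes on $\mathcal E_k$ and $\mathcal E_l$. Since $Sv=0$, some reaction $C$ has $\xi(\zeta_C)<0$. It consumes neither $k$ nor $l$, so $c_{kl}>0$. A consumer of $k$ therefore also consumes $l$. Hence $l\in T$, and the lines $\mathcal E_l$ and $\mathcal E_k$ coincide.

It follows that no arrow leaves $K$. So $K$ contains $j$ and some $i\in U$, and $\zeta_B$ is a nonzero multiple of $\zeta^k$. Only reactions with a reactant in $K$ contribute to $J\zeta^k$, so $\zeta^k$ is an eigenvector of $J$. Then $w$ is a nonzero multiple of $\zeta^k$ and $w_i\ne0$, contradicting (6).

*Step 3: condition (R1).* Let $A$ be an exit of $[k]$, so that $\zeta_A=b\,\zeta^k$ with $b\ne0$. Take $l$ from Step 2, and note that $l\notin[k]$.

If $A$ were not primitive, we could choose $A_0=A$. Equation (10) would then hold for both $Q^0$ and $Q^0+\tau\varepsilon^2\zeta_A\zeta_A^\top$. Subtracting gives
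$$b^2c_{kl}(1-c_{kl}c_{lk})=0,$$
which is false.

So $A$ is primitive. This means that $V_A\subset[k]$ and that $|b|$ equals $m_k$, the greatest common divisor of row $k$ of $S$. In particular $A$ does not consume $l$, so $b\,c_{kl}>0$. All exits of $[k]$ therefore have the same $b$, and hence the same vector. Each species of $[k]$ has a consumer, which is an exit. So $b=-m_k$, and (R1) holds.

*Step 4: condition (R2).* Take $Q=Q^0$ and any $l\in U^\uparrow\setminus[k]$. By (R1), no reaction consumes both $k$ and $l$. Hence $c_{kl}\le0$ and $c_{lk}\le0$. Define
$$N_k^\pm=\sum_{A:\,\pm\zeta_{Ak}>0}v_A\zeta_{Ak}^2,\qquad N_{kl}=\sum_{A:\,\zeta_{Ak}>0,\ \zeta_{Al}>0}v_A\zeta_{Ak}\zeta_{Al}.$$
Then $Q_{kk}=N_k^++N_k^-$ and $Q_{kl}=c_{kl}N_k^-+c_{lk}N_l^-+N_{kl}$.

The argument of Step 2 shows that $c_{kl}c_{lk}=1$ would force $c_{kl}>0$. So Lemma 4 applies, and (10) becomes
$$2N_{kl}+|c_{kl}|\,(N_k^+-N_k^-)+|c_{lk}|\,(N_l^+-N_l^-)=0. \tag{12}$$

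Every consumer of $k$ removes $m_k$ molecules, and every producer adds a multiple of $m_k$. Using $Sv=0$, we get
$$N_k^+-N_k^-=\sum_{A:\,\zeta_{Ak}>0}v_A\zeta_{Ak}(\zeta_{Ak}-m_k)\ \ge0.$$
If $c_{lk}\ne0$, then $l\in T$, and the same inequality holds for $l$.

All three terms of (12) are thus nonnegative, so they all vanish. From $N_{kl}=0$, no reaction produces both $k$ and $l$. Choosing $l$ as in Step 2 gives $N_k^+=N_k^-$, so every producer of $k$ adds exactly $m_k$. This is (R2).

*Step 5: condition (R3).* Suppose that pools $P_1,\dots,P_n$ of $T$ form a directed cycle, with union $K$. By (R1) and (R2), the exits of $P_m$ change only $P_m$ and $P_{m+1}$, with indices modulo $n$. So no arrow leaves $K$. Hence $K$ contains some $i\in U$ and contains $j$, say $j\in P_1$.

Let $u_m$ be the coordinate of $P_m$, scaled so that an exit lowers it by one. The exits in the cycle preserve $\sum_mu_m$. Any other reaction that changes $K$ increases this sum, so $Sv=0$ shows that there is no such reaction. In particular, $\sum_mu_m(w)=0$.

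Summing $(Rw)_A$ over the exits of $P_m$ gives $\rho_mu_m(w)$, where $\rho_m\ne0$ for generic $R$. On $K$, the equation $Jw=\zeta_B$ says that $\rho_mu_m(w)-\mathbf 1_{m=1}$ does not depend on $m$.

By (6) and (9), $u_m(w)=0$ for some $m\ne1$. This then holds for all $m\ne1$, and by conservation also for $m=1$. That contradicts $w_j\ne0$.

So $T$ is a relay set. The reaction $B$ is an exit of $[j]$, which is disjoint from $U$ by (9). Hence $B\in H(U)$. ∎

### D. Proof of Theorem 2

We return to the whole network. The limit of a mean or flux output has the form
$$\nu_\varphi\big(uz+\beta\cdot(Rz+\varphi)\big),$$
with $(u,\beta)=(e_i,0)$ in case (ii) and $u=0$ in case (iii). Stationarity gives $J\nu_\varphi(z)+S\nu_\varphi(\varphi)=0$. So this limit equals
$$\gamma\cdot\nu_\varphi(\varphi),\qquad\text{where}\quad\gamma^\top=\beta^\top-(u+\beta^\top R)J^{-1}S. \tag{13}$$
Let $\gamma^0$ be the value of $\gamma$ at $R^0$. The *observed sets* of such an output are the sets $V_C$ with $\gamma^0_C\ne0$. For the law of $X_U$, the only observed set is $U$.

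**Lemma 5.** If an output is insensitive to $B$, then $B$ is hidden from each of its observed sets. For a mean or flux output, also $\gamma_B=0$.

*Proof.* A constant $\varphi_B$ in (13) gives $\gamma_B=0$.

*Suppose that $B$ is not a source.* For a law, apply Proposition 1. For a mean or flux, let $\gamma_C^0\ne0$, so that $C\ne B$. Take $\varphi_B$ arbitrary, $\varphi_C=sg$, and all other components zero. The limit output is $s\gamma_C\nu_\varphi(g)$.

Divide by $s$ and let $s\to0$. Since $g(z_{V_C})$ is arbitrary, the hypothesis of Proposition 1 holds for $V_C$ and $R$ near $R^0$. Hence $B\in H(V_C)$.

*Suppose that $B$ is a source.* Put $w=J^{-1}\zeta_B$. Adding $t$ to $\varphi_B$ is equivalent to replacing $\varphi$ by $\varphi(\cdot-tw)$ and translating the law by $-tw$. The translation does not affect the output, since the case $\varphi=0$ gives $w_U=0$ or $\gamma_B=0$. So the output is the same for $\varphi$ and $\varphi(\cdot-tw)$.

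Call $A$ *moving* if $w_{V_A}\ne0$. If the moving components of $\varphi$ have compact support, letting $t\to\infty$ shows that they can be deleted without changing the output. By continuity, the same holds for general $\varphi$.

A reaction that is moving at $R^0$ is moving for all nearby $R$, so the output is insensitive to it. It is not a source, and by the first case it is hidden from every observed set $U$.

Now take $R=R^0$ and restrict the identity $\zeta_B=\sum_A(Rw)_A\zeta_A$ to $U^\uparrow$. Only exits of pools of $T(U)$ disjoint from $U$ contribute. Each such exit produces some species of $U^\uparrow$, because a path leads from its pool to $U$.

Give weight one to the species of $U^\uparrow$ outside these pools. Working upstream, as (R3) permits, give each of these pools a positive weight such that its exits preserve total weight. Then $\zeta_B$ has weight zero on $U^\uparrow$. Since $\zeta_B\ge0$, the reaction $B$ is inactive, and so it is hidden. ∎

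*Proof of Theorem 2.* Suppose that the output is insensitive to every $B\in D$. In case (i), Lemma 5 gives $D\subset H(U)$.

In cases (ii) and (iii), Lemma 5 shows that $\gamma^0$ is supported in $\mathcal A(D)$. In case (iii), Eq. (13) is then the required decomposition of $\beta$.

In case (ii), Eq. (13) gives $(\gamma^0)^\top R^0=-e_i$ on $\operatorname{im}S$. Evaluate this on the vector of a consumer of $i$. That consumer must change a reactant of some $C$ with $\gamma_C^0\ne0$. Hence $i\in V_C^\uparrow$ and $D\subset H(V_C)$.

By Lemma 1, it remains to exclude that some $B\in D$ is an exit of a pool $P\subset T(V_C)$ containing $i$. In that case (R3) shows that the restriction of $\zeta_B$ to $P^\uparrow$ is supported in $P$. By (R1), it is an eigenvector of the Jacobian of $P^\uparrow$. Then $\gamma_B=-e_iJ^{-1}\zeta_B\ne0$, contrary to Lemma 5.

Thus, if the condition fails, the output is not insensitive to some $B\in D$. There are then $R$ and $\varepsilon$, arbitrarily close to $R^0$ and $0$, and two choices of $\varphi$ that differ only in $\varphi_B$ and give different limits. By Lemma 2, the corresponding test kinetics have the stated properties. This proves Theorem 2 and completes the proof of Theorem 1. ∎

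## VII. Conclusions

Under Assumptions 1 and 2, kinetics-independent RPA in stochastic networks is determined by the reaction list, as proposed in Ref. [3]. The structures responsible differ from the deterministic ones. A copy number is protected from an upstream reaction only by a relay set. Mean fluxes have one further source of protection, linear integral action.

The result concerns exact adaptation for arbitrary propensities, and it does not estimate the error for a particular rate law. Special kinetics, such as linear propensities, can have additional RPA properties. We have not treated disturbances of conserved quantities. It also remains open whether, for necessity in the true stationary distribution, Assumption 2 can be replaced by a weaker recurrence hypothesis.

## Appendix A: Proof of Lemma 2

We use the method of perturbed test functions [12]. Write $\partial_A=\zeta_A\cdot\nabla_z$, $\partial_0=\partial_{A_0}$, $\Theta(x)=e^{\mathrm i\theta\cdot(x-x_\Omega)}$ and $c=\operatorname{Re}\Theta$. If $\varepsilon=0$, all terms involving $\theta$ are absent.

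On $\mathbb B(4\delta)$, Eq. (3) reads
$$a_A=\Omega v_A+\sqrt\Omega\,b_A+\varepsilon\Omega\,c\,\mathbf 1_{A=A_0},\qquad b=Rz+\varphi+O\big((1+|z|^2)/\sqrt\Omega\big).$$

**The corrector.** The number $\psi=\sum_Av_A(e^{\mathrm i\theta\cdot\zeta_A}-1)$ has negative real part. The function $\chi=-\operatorname{Re}(\Theta/\psi)$ satisfies $\sum_Av_A\Delta_A\chi=-c$ and $\Delta_{A_0}\chi=0$.

For smooth $f(z)$, put $f^\sharp=f+\varepsilon\Omega^{-1/2}\chi\,\partial_0f$. In the Taylor expansion of $Lf^\sharp$, the terms of order $\sqrt\Omega$ cancel, and
$$\begin{aligned}Lf^\sharp={}&\sum_Ab_A\partial_Af+\tfrac12\sum_Av_A\partial_A^2f+\varepsilon^2c\chi\,\partial_0^2f\\&+\varepsilon\Big[\tfrac12c\,\partial_0^2f+\sum_Ab_A(\Delta_A\chi)\partial_0f+\sum_Av_A\chi(x+\zeta_A)\,\partial_A\partial_0f\Big]+\text{remainder}.\end{aligned} \tag{A1}$$
The remainder is $O(\Omega^{-1/2})$ for $f\in C_c^\infty$, and $O(1)$ for $f=|z|^2$.

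Let $W=(|z|^2)^\sharp$. On $\mathbb B(4\delta)$ we have $W=|z|^2+O(1)$. Equation (A1) bounds $LW$ by
$$\big(-2c_0+O(\delta+\varepsilon+|R-R^0|)\big)|z|^2+O(1+|z|),$$
where only the last term depends on $\varphi$. For small $\delta$, $\varepsilon$ and $|R-R^0|$, it follows that
$$LW\le-c_0|z|^2+O(1). \tag{A2}$$

**Existence of an operating regime.** Confine the chain to $\{x\in\mathbb B(4\delta):W\le9\delta^2\Omega\}$ by suppressing the jumps that leave this set. Those jumps increase $W$, so (A2) persists. Any stationary law of the resulting finite chain has $\mathbb E|Z|^2=O(1)$. It satisfies (2) by Chebyshev's inequality, and it satisfies the balance equations on $\mathbb B(2\delta)$.

**Moments.** Consider any operating regime. Let $\Xi$ be a smooth function of $(x-x_\Omega)/\Omega$ that equals one on $\mathbb B(3\delta/2)$ and is supported in $\mathbb B(2\delta)$.

Then $L(\Xi W)=O(\Omega)$ everywhere. By (2), the complement of $\mathbb B(\delta)$ has probability $O(1/\Omega)$. So $\mathbb E\,L(\Xi W)=0$ and (A2) give
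$$\mathbb E\big[|Z|^2;\,X\in\mathbb B(\delta)\big]=O(1).$$
Together with (2), this makes $Z$ tight and uniformly integrable.

**The limit law.** For $g\in C_c^\infty$, we have $L(\Theta g)=\Omega\psi\Theta g+O(\sqrt\Omega)$. Hence $\mathbb E[\Theta g(Z)]\to0$. The same argument applies to $\Theta^2$, unless $\Theta^2\equiv1$.

The bracket in (A1) therefore has vanishing mean in the limit. Moreover,
$$c\chi=-\tfrac12\operatorname{Re}(1/\psi)-\tfrac12\operatorname{Re}(\Theta^2/\psi).$$
So $c\chi$ can be replaced by $\tau/2$, where $\tau=-2\operatorname{Re}(1/\psi)$ if $\Theta^2\equiv1$, and $\tau=-\operatorname{Re}(1/\psi)$ otherwise. In both cases $\tau>0$.

Every limit point $\nu$ of the laws of $Z$ thus satisfies $\nu(\mathcal Lf)=0$ for all $f\in C_c^\infty$. Hence $Z\Rightarrow\nu_\varphi$ and $\mathbb EZ\to\nu_\varphi(z)$.

**The fluxes.** The moment bound gives $\mathbb E[b;\mathbb B(\delta)]\to\nu_\varphi(Rz+\varphi)$. By (2), it remains to show that $\sqrt\Omega\,\mathbb E[\Theta;\mathbb B(\delta)]\to0$. The identity $\mathbb E\,L(\Xi\Theta)=0$ gives
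$$\sqrt\Omega\,\psi\,\mathbb E[\Theta;\mathbb B(\delta)]=-\sum_A(e^{\mathrm i\theta\cdot\zeta_A}-1)\,\mathbb E[b_A\Theta;\mathbb B(\delta)]+O(\Omega^{-1/2}).$$
The right side tends to zero, by the averaging above and uniform integrability. ∎

## Appendix B: A criterion for Assumption 2

**Proposition 2.** Suppose that the rates $r_A$ of Assumption 1 are bounded and Lipschitz on the orthant, and positive exactly when all their reactants are present. Let $\mathcal K=(\bar x+\operatorname{im}S)\cap\mathbb R^V_{\ge0}$. Suppose that a $C^2$ function $\Phi$, with bounded first and second derivatives, has these properties on $\mathcal K$:

- It vanishes at $\bar x$, is positive elsewhere, and satisfies $\Phi(x)\ge c|x|-c'$ for some $c>0$.
- Outside each neighborhood of $\bar x$, the function $\nabla\Phi\cdot Sr$ is bounded above by a negative constant.

Then Assumption 2 holds, with $a_A^\Omega(x)=\Omega r_A(x/\Omega)\mathbf 1_{x\ge s_A}$.

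*Proof.* Every nonnegative point of $x_\Omega+\Lambda$ lies within $O(1)$ of the polyhedron $\Omega\mathcal K$. Let $\Phi_\delta>0$ be a lower bound for $\Phi$ on $\mathcal K$ outside the ball of radius $\delta/2$ about $\bar x$. Choose a smaller ball on which $\Phi<\Phi_\delta/2$.

For $F=\exp(s\Omega\,\Phi(x/\Omega))$ and any kinetics within $\eta\Omega$ of $a^\Omega$,
$$LF\le s\Omega F\,\big(\nabla\Phi\cdot Sr+O(s+\eta+1/\Omega)\big).$$
For small $s,\eta>0$ and large $\Omega$, this gives $LF\le-c_1\Omega F$ outside the smaller ball, and $LF\le c_2\Omega e^{s\Omega\Phi_\delta/2}$ inside it.

By the Foster–Lyapunov criterion [15], a closed class exists, every closed class is positive recurrent, and $\mathbb EF=O(e^{s\Omega\Phi_\delta/2})$. On the event in (2), the integrand is $O(\Omega Fe^{-3s\Omega\Phi_\delta/4})$. The expectation in (2) is therefore exponentially small. ∎

If $\mathcal K$ is bounded and is attracted to $\bar x$, such a function $\Phi$ exists. Indeed, an asymptotically stable equilibrium of a Lipschitz vector field has a smooth strict Lyapunov function on its basin [16]. Both this function and the rates can be truncated away from $\mathcal K$.
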